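\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathit{cost}}

\title{A Short Proof of the Kernel IMM Guarantee via Extreme Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel IMM approximates a kernel $k$-means clustering of $d$-dimensional data by an axis-aligned decision tree. Fleissner, Vankadara and Ghoshdastidar showed that for products of interpretable Taylor kernels, such as the Gaussian kernel, this raises the cost by a factor of $O(dk^2)$, up to a truncation error. Their proof combines the known analysis of Iterative Mistake Minimization (IMM) with a decoupling lemma and Taylor remainder estimates. We give a one-page proof that includes the analysis of IMM. Its main observation is that if a threshold separates at least $t$ points from their centers, it still does so after every cluster is reduced to its $t$ lowest and $t$ highest points. We obtain the explicit factor $8dk^2$, with an error term that is exactly zero once the Taylor order is large enough.
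\end{abstract}

\section{Introduction}

A clustering is easier to trust when one can read off why each point belongs to its cluster. Small decision trees make this possible, since each assignment follows from a few tests on single features. \citet{moshkovitz2020} measured what this restriction costs. Their Iterative Mistake Minimization (IMM) algorithm turns any $k$-means clustering into a tree with $k$ leaves and loses a factor of $O(k^2)$. The loss relative to the optimal clustering is called the \emph{price of explainability}.

Kernel $k$-means \citep{dhillon2004} finds clusters of more general shapes, but its centers live in a feature space whose coordinates need not correspond to input features. \citet{fleissner2024} overcame this by running IMM on \emph{surrogate features}, each of which depends on one input coordinate. The main guarantee for the resulting algorithm, Kernel IMM, is their Theorem~4. It bounds the price of explainability by $O(dk^2)$, plus a term that vanishes as more features are used.

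The hardest part of that proof is imported from the analysis of IMM. One must show that the reference clustering is expensive whenever every available cut separates many points from their centers. A single point can be separated by many cuts, so its squared distance has to be shared among them. Existing arguments do this using the positions of the centers along each axis (see Appendix~\ref{app:related}).

\paragraph{Our contributions.}
In Section~\ref{sec:extreme}, we show that no such sharing is needed. We discard all but a few extreme points of each cluster, and the required bound becomes the Cauchy--Schwarz inequality on the points that remain. The arrangement of the centers plays no role. In Section~\ref{sec:kernelimm}, we treat decoupling and truncation together, through one monotone limit for each pair of points. This proves the theorem of \citet{fleissner2024} for the same algorithm and for every Taylor order. We keep their plan of comparing the kernel cost to a surrogate cost, and we follow \citet{moshkovitz2020} in charging each misplaced point to a node, but we use no result of either paper. Table~\ref{table:proofs} compares the arguments. The entire proof is in Appendix~\ref{app:proofs}.

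\begin{table}[t]
\caption{Overview of the two proofs}
\label{table:proofs}
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.39\textwidth}p{0.28\textwidth}}
\toprule
Step & Existing proof & This paper \\
\midrule
Mistakes force cost & Order the centers, test the midpoint of each gap, account for points spanning several gaps & Keep $2t$ points per cluster \\
Sum over the tree & Costs and diameters local to each node, summed level by level & Count the nodes \\
Return to the kernel & Three families of costs, a decoupling lemma, Taylor remainders in both directions & One monotone limit and the union bound \\
\bottomrule
\end{tabular}
\end{table}

\section{Background and preliminaries}

Throughout, $X\subset\mathbb{R}^d$ has $n$ points, and $\mathcal{C}$ is an arbitrary \emph{reference partition} of $X$ into $k$ clusters.

\paragraph{$k$-means and kernel $k$-means.}
Given a map $\phi$ from $X$ to a Hilbert space, the $k$-means cost of a partition $\mathcal{P}$ of $X$ is
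\begin{equation}\label{eq:cost}
\cost_\phi(\mathcal{P})=\sum_{P\in\mathcal{P}}\min_{m}\sum_{x\in P}\|\phi(x)-m\|^2
=\sum_{P\in\mathcal{P}}\frac{1}{2|P|}\sum_{x,y\in P}\|\phi(x)-\phi(y)\|^2 .
\end{equation}
The minimum is attained at the mean, and the second equality is the usual identity for the variance. For a kernel $K(x,y)=\langle\psi(x),\psi(y)\rangle$, the kernel $k$-means cost is $\cost=\cost_\psi$. Its minimum over partitions into $k$ clusters is $\cost_{opt}(X)$. We identify a tree $T$ with the partition of $X$ into its nonempty leaves. If $\cost_{opt}(X)>0$, the price of explainability of $T$ is $p(T,X)=\cost(T)/\cost_{opt}(X)$.

\paragraph{Explainable $k$-means.}
Let $\phi:X\to\mathbb{R}^D$. The \emph{center} $c(x)$ is the mean of $\phi$ over the reference cluster of $x$. A \emph{cut} $(r,\theta)$ divides $\mathbb{R}^D$ into $\{v_r\le\theta\}$ and $\{v_r>\theta\}$. We say that it \emph{detaches} $x$ if it separates $\phi(x)$ from $c(x)$.

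IMM passes the vectors $\phi(x)$ and the centers down a tree, which it builds from the root. Consider a node reached by at least two distinct centers. A cut is \emph{admissible} there if it separates two of them. Its \emph{mistakes} are the points $x$ that it detaches and for which both $\phi(x)$ and $c(x)$ reach the node. IMM applies an admissible cut with the fewest mistakes, breaking ties arbitrarily, and recurses on both sides. Each leaf receives exactly one center (equal centers are identified), so there are at most $k-1$ internal nodes.

\section{Explainable k-means via extreme points}\label{sec:extreme}

Suppose that on the real line, every threshold in an interval of length $R$ detaches at least $t$ points. The segments joining the points to their centers then cover the interval $t$ times, so their lengths sum to at least $tR$. We need the sum of the \emph{squared} lengths, for which Cauchy--Schwarz gives only $(tR)^2/n$. However, segments that leave the same center in the same direction are nested, and \emph{only the $t$ longest of them are needed for a $t$-fold cover}. We may therefore replace $n$ by $2kt$.

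\begin{lemma}[\textbf{Vectors that are hard to separate are close}]\label{lem:extreme}
Let $\phi:X\to\mathbb{R}^D$, let $a,b\in\mathbb{R}^D$, and let $t\ge1$ be an integer. If every cut that separates $a$ from $b$ detaches at least $t$ points of $X$, then
\[
\|a-b\|^2\le\frac{2k}{t}\,\cost_\phi(\mathcal{C}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:extreme}. At a node where IMM makes $t$ mistakes, the lemma applies to the old and the new center of each misplaced point. The factor $1/t$ then cancels the number of mistakes.

\section{Kernel Iterative Mistake Minimization (Kernel IMM)}\label{sec:kernelimm}

\paragraph{Surrogate features.}
Let $K(x,y)=\prod_{i=1}^dK_i(x_i,y_i)$, where $K_i$ is a kernel on an interval $\mathcal{X}_i$ containing the $i$-th coordinates of the data, and
\begin{equation}\label{eq:bounded}
0\le K_i(z,z')\le K_i(z,z)=1 .
\end{equation}
This is the setting of \citet{fleissner2024}. They use nonnegativity without listing it as an assumption, and Section~\ref{sec:conclusion} shows that the theorem is false without it. The next two definitions are theirs.

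\begin{definition}[\textbf{Interpretable decision trees}]
A decision tree on $X$ is interpretable if each internal node splits its points by a test of the form $x_i\in[\theta_1,\theta_2]$.
\end{definition}

\begin{definition}[\textbf{Interpretable Taylor kernels}]\label{def:taylor}
The kernel $K_i$ is an interpretable Taylor kernel if $K_i(z,z')=f_i(z)f_i(z')g_i(zz')$, where $g_i(w)=\sum_{j\ge0}a_{i,j}w^j$ with all $a_{i,j}\ge0$, the function $f_i$ is differentiable, and for each $j\ge0$ the derivative of $z^jf_i(z)$ has at most one zero in $\mathcal{X}_i$. The surrogate feature map $\phi:X\to\mathbb{R}^{d(M+1)}$ of order $M$ has coordinates
\[
\phi_{i,j}(x)=\sqrt{a_{i,j}}\;x_i^j\,f_i(x_i),\qquad 1\le i\le d,\quad 0\le j\le M .
\]
\end{definition}

For the Gaussian kernel, translate the data into $(0,\infty)^d$ and take $f_i(z)=e^{-\gamma z^2}$ and $g_i(w)=e^{2\gamma w}$. \emph{Kernel IMM} is IMM applied to $\mathcal{C}$ and the surrogate feature map $\phi$.

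\paragraph{The guarantee.}
We measure the effect of truncating at order $M$ by
\begin{equation}\label{eq:delta}
\delta(M)=n\cdot\max_{x,y\in X}\Big(1-K(x,y)-\|\phi(x)-\phi(y)\|^2\Big).
\end{equation}
Taking $x=y$ shows that $\delta(M)\ge0$.

\begin{theorem}[\textbf{Price of explainability of Kernel IMM}]\label{thm:main}
Let $K$ be a product of interpretable Taylor kernels satisfying \eqref{eq:bounded}. For every reference partition $\mathcal{C}$ and every order $M$, Kernel IMM returns an interpretable decision tree $T$ with
\[
\cost(T)\le 8dk^2\,\cost(\mathcal{C})+\delta(M).
\]
Moreover, for each dataset $X$, we have $\delta(M)=0$ for all sufficiently large $M$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For an optimal reference partition, the theorem reads
\[
p(T,X)\le 8dk^2+\frac{\delta(M)}{\cost_{opt}(X)} .
\]
This implies Theorem~4 of \citet{fleissner2024}, which asserts $p(T,X)=O(dk^2)+O(dk^2\delta)/\cost_{opt}(X)$ for some $\delta$ tending to zero as $M\to\infty$. Their proof likewise compares $T$ to the reference partition. In both versions, an $\alpha$-approximate reference multiplies the first term by $\alpha$.

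\begin{remark}[\textbf{Choosing the order}]
The condition $\delta(M)=0$ can be checked from the features and the kernel matrix, without knowing $\cost_{opt}(X)$. If a rate is wanted, any Taylor remainder estimate supplies one: when truncation changes each $K_i$ by at most $\varepsilon$ on the data, expanding the square in \eqref{eq:delta} and using \eqref{eq:union} below gives $\delta(M)\le4nd\varepsilon$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

Each factor in $dk^2$ has a single source. One $k$ counts the clusters from which extreme points are kept, the other counts the nodes of the tree, and $d$ is the slack in a union bound. The Taylor form of the features is used only to make them converge and to turn cuts into intervals.

\paragraph{On the sign of the kernel.}
Nonnegativity in \eqref{eq:bounded} holds for the Gaussian kernel. It is automatic whenever $\mathcal{X}_i\subseteq[0,\infty)$, because $K_i(z,z)=1$ prevents $f_i$ from changing sign. It enters the proof of \citet{fleissner2024} through the AM--GM inequality in their Lemma~3, and no proof can do without it.

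\begin{proposition}[\textbf{Unbounded price for kernels with negative values}]\label{prop:sign}
There is a product of two interpretable Taylor kernels with $|K_i(z,z')|\le K_i(z,z)=1$ that has the following property for $k=2$. For every $B$, there is a dataset $X$ with $\cost_{opt}(X)>0$ on which all interpretable decision trees with at most two leaves have $p(T,X)\ge B$.
\end{proposition}

Appendix~\ref{app:sign} gives a four-point example. It is not needed for Theorem~\ref{thm:main}.

\appendix

\section{Related work on explainable clustering}\label{app:related}

Lemma~\ref{lem:extreme} is a variant of the central inequality of \citet{moshkovitz2020}, which they prove using the midpoints between consecutive centers. Their separate treatment of $k=2$ selects the $t$ highest points of one cluster in order to build a matching by Hall's theorem. That is the closest precedent we know for keeping extreme points. We have not seen the device used for general $k$, or to control the loss in Cauchy--Schwarz.

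Integrating the number of detached points over all thresholds is standard for $k$-medians \citep[Lemma~1]{gamlath2021}. To handle squared distances, earlier work weights the thresholds according to the positions of the centers \citep{gamlath2021,esfandiari2022} or reduces $k$-means to $k$-medians by an embedding \citep{makarychev2021}. This line of work reaches $O(k\log\log k)$ \citep{gupta2023}, but for algorithms other than IMM. \citet{argov2025} give an alternative proof of the $O(k)$ bound for $k$-medians, for a modified IMM. They consider only the cuts that separate one pair of centers, as we do when applying Lemma~\ref{lem:extreme}.

The inequalities \eqref{eq:union} below are a pointwise form of those behind the decoupling lemma of \citet{fleissner2024}.

\section{Proofs from Sections \ref{sec:extreme} and \ref{sec:kernelimm}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:extreme}}\label{app:extreme}

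\begin{proof}
Fix a coordinate $r$. From each cluster, keep the $t$ lowest and the $t$ highest points according to $\phi_r$, breaking ties arbitrarily and keeping all points if there are fewer than $2t$. The set $S$ of kept points has size at most $2kt$.

If a cut $(r,\theta)$ detaches a discarded point, it also detaches the $t$ kept points of that cluster that lie at least as far out on the same side. Hence every $\theta$ strictly between $a_r$ and $b_r$ detaches at least $t$ points \emph{of $S$}. The thresholds that detach $x$ form an interval of length $\ell_x=|\phi_r(x)-c_r(x)|$. Comparing lengths and applying Cauchy--Schwarz gives
\[
t\,|a_r-b_r|\;\le\;\sum_{x\in S}\ell_x\;\le\;\Big(2kt\sum_{x\in X}\ell_x^2\Big)^{1/2}.
\]
Square, divide by $t^2$, and sum over $r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The surrogate cost.}
Write $W=\cost_\phi(\mathcal{C})$, let $\mu(x)$ be the center in the leaf of $x$, and let $t_u$ be the number of mistakes made at node $u$. Suppose $\mu(x)\ne c(x)$, and let $u$ be the node where these two centers part. Since $x$ follows $\mu(x)$, it is one of the $t_u$ mistakes at $u$. Every cut separating $c(x)$ from $\mu(x)$ is admissible at $u$, so by the choice IMM made, it detaches at least $t_u$ points. Lemma~\ref{lem:extreme} gives $\|c(x)-\mu(x)\|^2\le2kW/t_u$. Each of the at most $k-1$ internal nodes thus contributes at most $2kW$ to $\sum_x\|c(x)-\mu(x)\|^2$, and
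\begin{equation}\label{eq:imm}
\cost_\phi(T)\le\sum_{x\in X}\|\phi(x)-\mu(x)\|^2\le2W+2\sum_{x\in X}\|c(x)-\mu(x)\|^2\le2W+4k(k-1)W\le4k^2W .
\end{equation}

\emph{The kernel cost.}
Fix $x,y\in X$, and abbreviate $K=K(x,y)$ and $K_i=K_i(x_i,y_i)$, so that $\|\psi(x)-\psi(y)\|^2=2(1-K)$. By \eqref{eq:bounded}, $1-K$ is the probability of a union of independent events with probabilities $1-K_i$. Therefore
\begin{equation}\label{eq:union}
\max_i\,(1-K_i)\;\le\;1-K\;\le\;\sum_{i=1}^d(1-K_i).
\end{equation}
By Definition~\ref{def:taylor}, $\sum_{j\ge0}\phi_{i,j}(x)\phi_{i,j}(y)=K_i$. As $M\to\infty$, the sum of squares $\|\phi(x)-\phi(y)\|^2$ therefore increases to $2\sum_i(1-K_i)$, which lies between $2(1-K)$ and $2d(1-K)$ by \eqref{eq:union}. So it is at most $2d(1-K)$ for every $M$, and at least $1-K$ for all large $M$. As $X$ is finite, $\delta(M)=0$ for all large $M$. For every $M$, the upper bound and the definition \eqref{eq:delta} give
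\[
\tfrac12\|\psi(x)-\psi(y)\|^2-\delta(M)/n\;\le\;\|\phi(x)-\phi(y)\|^2\;\le\;d\,\|\psi(x)-\psi(y)\|^2 .
\]
Insert these bounds into the pairwise formula \eqref{eq:cost}, whose weights add up to $n/2$. Together with \eqref{eq:imm}, we obtain
\[
\cost(T)\;\le\;2\cost_\phi(T)+\delta(M)\;\le\;8k^2\cost_\phi(\mathcal{C})+\delta(M)\;\le\;8dk^2\cost(\mathcal{C})+\delta(M).
\]

\emph{Interpretability.}
The function $z^jf_i(z)$ has at most one critical point, so by Rolle's theorem it changes direction at most once. One side of any cut on $\phi_{i,j}$ is therefore an interval of values of $x_i$. On the finite set $X$, this interval can be taken to be of the form $[\theta_1,\theta_2]$.
\end{proof}

\section{Nonnegativity cannot be dropped (Proposition \ref{prop:sign})}\label{app:sign}

\begin{proof}
For $i=1,2$, take $\mathcal{X}_i=\mathbb{R}$, $f_i(z)=(1+z^2)^{-1/2}$ and $g_i(w)=1+w$. The derivative of $z^jf_i(z)$ is $z^{j-1}\big(j+(j-1)z^2\big)(1+z^2)^{-3/2}$ for $z\neq0$, so it can vanish only at $z=0$. Thus $K_i(z,z')=\cos(\arctan z-\arctan z')$ is an interpretable Taylor kernel with $|K_i|\le K_i(z,z)=1$. For $L>0$, let $X$ be the union of
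\[
C_1=\{(2L,2L),\,(-L,-L)\}\qquad\text{and}\qquad C_2=\{(L,-2L),\,(-2L,L)\}.
\]
Distinct points have $K(x,y)<1$, so $\cost_{opt}(X)>0$. As $L\to\infty$, each factor $K_i(x_i,y_i)$ tends to the sign of $x_iy_i$. Hence $K\to1$ within $C_1$ and within $C_2$, while $K\to-1$ between them. In particular, $\cost_{opt}(X)\to0$.

Along either axis, the points of $C_1$ and $C_2$ alternate, so no interval separates the two sets. Every interpretable tree $T$ with at most two leaves therefore puts some $x\in C_1$ and $y\in C_2$ in the same leaf. This leaf has at most four points, and \eqref{eq:cost} gives $\cost(T)\ge\frac12\big(1-K(x,y)\big)\to1$. Thus $p(T,X)\to\infty$, uniformly over $T$.
\end{proof}

\end{document}
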